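\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\eof}{\hfill{\it Q.E.D.}\vspace*{0.3cm}}

\title{Time-Inconsistent Stochastic Linear--Quadratic Control:\\ Short Proofs of the Hu--Jin--Zhou Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the theorem of Hu, Jin and Zhou that characterizes open-loop equilibria in their time-inconsistent stochastic linear--quadratic (LQ) model, and of the two uniqueness theorems they derive from it. The characterization is obtained without a second-order adjoint equation or a Lebesgue differentiation theorem. For a scalar state and deterministic coefficients, uniqueness follows from one ordinary linear backward equation, provided that the Riccati system is solvable and the inverse matrix in it is bounded. For mean--variance portfolio selection in a complete market, with a bounded deterministic interest rate, a bounded random risk premium and a risk tolerance that is affine and nondecreasing in wealth, we prove uniqueness by applying It\^o's formula to a harmonic mean. This argument uses no Riccati equation, BMO martingale or change of measure. As in the original paper, the construction of the admissible mean--variance feedback strategy is quoted from earlier work.
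\end{abstract}

{\bf AMS subject.} 91B51, 93E99, 60H10

\section{Introduction}

A dynamic decision problem is time-inconsistent when the plan that is best today is no longer best tomorrow. Following Strotz \cite{Strotz}, one then regards the decision maker at each instant as a separate player and seeks an equilibrium. In continuous time, Ekeland and Pirvu \cite{EP} and Bj\"ork, Murgoci and Zhou \cite{BMZ} do so with feedback policies. Hu, Jin and Zhou \cite{HJZ12} do so with open-loop controls, for a stochastic linear--quadratic (LQ) model.

In the sequel \cite{HJZ17}, Hu, Jin and Zhou characterize all the equilibria of this model by a condition on the diagonal of a flow of backward stochastic differential equations (BSDEs). They deduce uniqueness in a scalar model with deterministic coefficients and in a mean--variance model with a random risk premium.\footnote{These are Theorems 3.5, 4.1 and 5.1 of \cite{HJZ17}. We use the numbering of the arXiv version.} Their characterization rests on a second-order adjoint equation and a stochastic Lebesgue differentiation theorem. Their first uniqueness proof is a backward induction for a flow of BSDEs. The second combines a stochastic Riccati equation, BMO martingales, the John--Nirenberg inequality, $L^q$ estimates with $q<2$ and a change of measure.

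Several steps have since been simplified. Wang \cite[Lemma 3.3]{WangMV} replaces the differentiation theorem by convergence along a subsequence. Hamaguchi \cite[Section 3]{Ham}, in a consumption--investment problem, combines that lemma with a bound on the second-order remainder. Wang \cite[Section 4]{WangMF} treats uniqueness for deterministic coefficients through a system of ordinary BSDEs. For the mean--variance model with one risky asset, \cite{WangMV} offers a simpler approach than \cite{HJZ17}, which still works with a system of Riccati-type BSDEs.

In this paper we prove all three theorems of \cite{HJZ17} without using any result of that paper. Our proofs of the first two reduce the ideas just cited to a minimum. The characterization comes from one two-sided estimate and one test perturbation. In the scalar case, one identity gives both existence and uniqueness.

The principal new step concerns the third theorem, whose known proofs are the heaviest. We compare two equilibria with each other, rather than with the Riccati feedback. One application of It\^o's formula shows that the difference of the two wealth processes, compounded to the horizon, always lies between zero and the conditional mean of its terminal value. The difference therefore has a constant sign, and it must vanish because the market has no arbitrage. To our knowledge this argument is new. It is related to the viability method of Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR}, which uses the squared distance to a convex set, although our set is a nonconvex double cone. Bounds on the ratio of the two components of a scalar forward--backward equation are also central to Ma, Wu, Zhang and Zhang \cite{MWZZ}, who obtain them from a Riccati-type BSDE.

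Section \ref{formulation} sets up the model, and Section \ref{char} proves the characterization. Sections \ref{det} and \ref{mv} contain the two uniqueness theorems. Section \ref{concl} closes with a few remarks.

\section{Problem Formulation}\label{formulation}

The setting is that of \cite{HJZ17}. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. All processes are progressively measurable, and a prime denotes transposition. We denote by $\mathcal H^2$ the processes $f$ with $\E\int_0^T|f_s|^2ds<\infty$, and by $\mathcal S^2$ the continuous processes with $\E\sup_s|f_s|^2<\infty$. Processes that agree $ds\otimes d\mathbb P$-a.e.\ are identified.

A control is an $\R^l$-valued process $u\in\mathcal H^2$. Its state $X\in\mathcal S^2$ solves
\begin{equation}\label{state}
dX_s=[A_sX_s+B_s'u_s+b_s]ds+\sum_{j=1}^d[C^j_sX_s+D^j_su_s+\sigma^j_s]dW^j_s
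\end{equation}
with $X_0=x_0\in\R^n$. When the system starts from $x_t$ at time $t$, the cost is
\begin{equation}\label{cost}
\begin{split}
J(t,x_t;u)={}&\frac12\E_t\Big[\int_t^T\big(\ang{Q_sX_s,X_s}+\ang{R_su_s,u_s}\big)ds+\ang{GX_T,X_T}\Big]\\
&-\frac12\ang{h\E_t[X_T],\E_t[X_T]}-\ang{\mu_1x_t+\mu_2,\E_t[X_T]}.
\end{split}
\end{equation}
The matrix processes $A,B,C^j,D^j,Q,R$ are bounded, $A$ is deterministic, and $b,\sigma^j\in\mathcal H^2$. The matrices $G,h,\mu_1$ and the vector $\mu_2$ are constant. The matrices $Q,R,G,h$ are symmetric, and $Q,R,G$ are positive semi-definite.

\begin{definition}\label{def}
A control $u$ with state $X$ is an equilibrium if, for every $t\in[0,T)$ and every square-integrable $\cF_t$-measurable $\R^l$-valued $v$, the quotient
\[
\Delta_\eps(t,v):=\frac{J(t,X_t;u+v\id_{[t,t+\eps)})-J(t,X_t;u)}{\eps}
\]
satisfies $\liminf_{\eps\downarrow0}\Delta_\eps(t,v)\ge0$ a.s.
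\end{definition}

Each quotient is defined only up to a null set, so we take the lower limit along arbitrary deterministic sequences.\footnote{One may instead take the essential lower limit, or the lower limit of a separable version. Our necessity proof uses a single sequence, and our sufficiency proof gives a lower bound that is monotone in $\eps$. Theorem \ref{main} therefore holds under each of these readings.}

Besides It\^o calculus and martingale representation, we use three standard facts; see \cite{PP,YZ}.
\begin{itemize}
\item[(F1)] If $Y$ solves (\ref{state}) on $[t,T]$ with control $w$, with $b=\sigma^j=0$ and $Y_t=0$, then $\E_t\sup_{s\ge t}|Y_s|^2\le c\,\E_t\int_t^T|w_s|^2ds$. The constant $c$ does not depend on $t$ or $w$.
\item[(F2)] A system of BSDEs has exactly one solution in $\mathcal S^2\times\mathcal H^2$ if its terminal value is square integrable and its generator $f$ is uniformly Lipschitz with $f(\cdot,0,0)\in\mathcal H^2$.
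\item[(F3)] If $f\in\mathcal S^2$, $g\in\mathcal H^2$ and $|\varphi|\le|f||g|$, then $\int\varphi'dW$ is a martingale. This follows from the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
\end{itemize}

\section{Necessary and Sufficient Condition for Equilibrium}\label{char}

Fix a control $u$ with state $X$, and define $\xi\in\mathcal S^2$ by
\[
\xi_t:=h\E_t[X_T]+\mu_1X_t+\mu_2.
\]
The adjoint equation of the player at time $t$ is the following BSDE on $[t,T]$:
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp(s;t)&=-\Big[A_s'p(s;t)+\sum_j(C^j_s)'k^j(s;t)+Q_sX_s\Big]ds+\sum_jk^j(s;t)dW^j_s,\\
p(T;t)&=GX_T-\xi_t.
\end{aligned}\right.
\end{equation}
Put
\[
\Lambda(s;t):=B_sp(s;t)+\sum_j(D^j_s)'k^j(s;t)+R_su_s.
\]

As observed in \cite{HJZ17}, the dependence on $t$ is explicit. Let $(p_s,k_s)$ solve the same BSDE on $[0,T]$ with terminal value $GX_T$, and let $\dot\Psi=-A'\Psi$, $\Psi_T=I$. Substitution shows that $p(s;t)=p_s-\Psi_s\xi_t$ and $k(s;t)=k_s$ solve (\ref{adjoint}). Hence the diagonal
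\begin{equation}\label{lambda}
\lambda_s:=\Lambda(s;s)=B_s(p_s-\Psi_s\xi_s)+\sum_j(D^j_s)'k^j_s+R_su_s
\end{equation}
belongs to $\mathcal H^2$, and
\begin{equation}\label{offdiag}
\Lambda(s;t)=\lambda_s+B_s\Psi_s(\xi_s-\xi_t).
\end{equation}
Extend $\lambda$ by zero after $T$, and write $\lambda^\eps_t:=\eps^{-1}\int_t^{t+\eps}\lambda_sds$.

\begin{proposition}\label{twosided}
There is a constant $c>0$ such that, for all $t,v$ as in Definition \ref{def} and $0<\eps\le T-t$,
\begin{equation}\label{estimate}
-\eta_\eps\le\Delta_\eps(t,v)-\ang{\E_t[\lambda^\eps_t],v}\le c|v|^2+\eta_\eps,
\end{equation}
where $\eta_\eps:=c\eps|v|^2+c|v|\,\E_t\sup_{t\le s\le t+\eps}|\xi_s-\xi_t|$. Moreover, $\eta_\eps\downarrow0$ a.s.\ as $\eps\downarrow0$.
\end{proposition}

\pf Let $w=v\id_{[t,t+\eps)}$, and let $X+Y$ be the state of $u+w$, so that $Y$ is as in (F1). Expanding the squares in (\ref{cost}) gives $\eps\Delta_\eps(t,v)=J_1+J_2$, where
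\begin{align*}
J_1&=\E_t\Big[\int_t^T\big(\ang{QX,Y}+\ang{Ru,w}\big)ds+\ang{GX_T-\xi_t,Y_T}\Big],\\
2J_2&=\E_t\Big[\int_t^T\big(\ang{QY,Y}+\ang{Rw,w}\big)ds+\ang{GY_T,Y_T}\Big]-\ang{h\E_t[Y_T],\E_t[Y_T]}.
\end{align*}
Apply It\^o's formula to $\ang{p(s;t),Y_s}$ and to $\Psi_s'Y_s$. By (F3),
\[
J_1=\E_t\int_t^{t+\eps}\ang{\Lambda(s;t),v}ds,\qquad
\E_t[Y_T]=\E_t\int_t^{t+\eps}\Psi_s'B_s'v\,ds.
\]
Take $c$ large. The second identity and the positivity of $Q,R,G$ give $J_2\ge-c\eps^2|v|^2$, while (F1) gives $J_2\le c\eps|v|^2$. Inserting (\ref{offdiag}) into the first identity now yields (\ref{estimate}). Since $\xi\in\mathcal S^2$, conditional dominated convergence gives $\eta_\eps\downarrow0$.
\eof

The characterization follows directly.

\begin{theorem}\label{main}
A control $u$ is an equilibrium if and only if
\[
\Lambda(t;t)=0\quad\mbox{a.s., for a.e. }t\in[0,T].
\]
\end{theorem}

\pf If $\lambda=0$, then $\lambda^\eps_t=0$ a.s.\ for every $t$ and $\eps$. Thus $\Delta_\eps(t,v)\ge-\eta_\eps$, and $u$ is an equilibrium.

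Conversely, let $u$ be an equilibrium. Translation in time is continuous in the norm of $L^2([0,\infty)\times\Omega)$, so
\[
\|\lambda^\eps-\lambda\|\le\sup_{0\le\delta\le\eps}\|\lambda_{\cdot+\delta}-\lambda\|\longrightarrow0.
\]
Choose $\eps_i\downarrow0$ with $\sum_i\|\lambda^{\eps_i}-\lambda\|^2<\infty$. By Fubini's theorem and Jensen's inequality, for a.e.\ $t<T$ the $\cF_t$-measurable variable $\lambda_t$ is square integrable and
\[
\E\sum_i\big|\E_t[\lambda_t^{\eps_i}]-\lambda_t\big|^2\le\sum_i\E|\lambda_t^{\eps_i}-\lambda_t|^2<\infty.
\]
For such $t$ we have $\E_t[\lambda_t^{\eps_i}]\to\lambda_t$ a.s. Taking $v=-\lambda_t/(2c)$ in (\ref{estimate}), we obtain
\[
0\le\liminf_i\Delta_{\eps_i}(t,v)\le\ang{\lambda_t,v}+c|v|^2=-\frac{|\lambda_t|^2}{4c}.
\]
Hence $\lambda_t=0$ a.s.
\eof

\section{Uniqueness for a Scalar State and Deterministic Coefficients}\label{det}

In this section $n=1$ and all the coefficients are deterministic. We stack $C^j,D^j,\sigma^j$ into $C\in\R^d$, $D\in\R^{d\times l}$, $\sigma\in\R^d$ and suppress the time variable, so that
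\[
dX=[AX+B'u+b]ds+[CX+Du+\sigma]'dW,\qquad \Psi_s=e^{\int_s^TA_\tau d\tau}.
\]
The Riccati system (4.3)--(4.6) of \cite{HJZ17} has four unknowns, one of which is explicit: $\Gamma^{(1)}=\mu_1\Psi$. The other three satisfy
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&\dot M+(2A+|C|^2)M+Q+M(B+D'C)'\alpha=0,&&M_T=G,\\
&\dot N+2AN+NB'\alpha=0,&&N_T=h,\\
&\dot\Phi+A\Phi+(M-N)(B'\beta+b)+MC'(D\beta+\sigma)=0,&&\Phi_T=-\mu_2,
\end{aligned}\right.
\end{equation}
where $K:=R+MD'D$ and
\[
\alpha:=-K^{-1}[(M-N-\mu_1\Psi)B+MD'C],\qquad \beta:=-K^{-1}[\Phi B+MD'\sigma].
\]
We require $K^{-1}$ to be bounded. This is implicit in \cite{HJZ17}, where a generator containing $K^{-1}$ is treated as uniformly Lipschitz. An example at the end of the section shows that invertibility alone is not enough.

\begin{theorem}\label{detthm}
Suppose that (\ref{riccati}) has an absolutely continuous solution with $K^{-1}$ bounded. Then there is exactly one equilibrium, namely the control generated by the feedback law $u=\alpha X+\beta$.
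\end{theorem}

\pf Since $\alpha$ is bounded and $\beta$ is square integrable, exactly one control satisfies the feedback law. Let $u$ be any control and put $V:=u-\alpha X-\beta$. By Theorem \ref{main}, it suffices to show that $\lambda=0$ if and only if $V=0$.

The process $q_s:=\Psi_s(h\E_s[X_T]+\mu_2)$ satisfies $dq=-Aq\,ds+\nu'dW$ for some $\nu\in\mathcal H^2$. Let $\phi$ solve $\dot\phi+A\phi+N(B'\beta+b)=0$ with $\phi_T=\mu_2$. Define two pairs in $\mathcal S^2\times\mathcal H^2$ by
\begin{align*}
y&:=p-MX-\Phi-\phi,& z&:=k-M(CX+Du+\sigma),\\
\tilde y&:=q-NX-\phi,& \tilde z&:=\nu-N(CX+Du+\sigma).
\end{align*}
Differentiate $y$ and $\tilde y$, and substitute $u=V+\alpha X+\beta$. The terms in $X$ cancel by the equations for $M$ and $N$, and the deterministic terms cancel by those for $\Phi$ and $\phi$. What remains is
\begin{equation}\label{pair}
\left\{\begin{aligned}
dy&=-[Ay+C'z+M(B+D'C)'V]ds+z'dW,&&y_T=0,\\
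d\tilde y&=-[A\tilde y+NB'V]ds+\tilde z'dW,&&\tilde y_T=0.
\end{aligned}\right.
\end{equation}
Moreover, (\ref{lambda}) reads $\lambda=B(p-q-\mu_1\Psi X)+D'k+Ru$. By the definitions of $\alpha$ and $\beta$, this is
\begin{equation}\label{identity}
\lambda=KV+B(y-\tilde y)+D'z.
\end{equation}

Suppose that either $V=0$ or $\lambda=0$. In the latter case $V=-K^{-1}[B(y-\tilde y)+D'z]$. In both cases (\ref{pair}) becomes a homogeneous linear BSDE with bounded coefficients and zero terminal value. Its solution is zero by (F2). Then (\ref{identity}) gives $\lambda=KV$, so $\lambda$ and $V$ both vanish.
\eof

To see why a condition on $K^{-1}$ is needed, take $d=l=1$, $B=h=1$, $\mu_1=-1$, $R_s=T-s$ for $s<T$, $R_T=1$, and all other coefficients zero. Then $K=R$ is invertible everywhere, and $(M,N,\Phi)=(0,1,0)$ solves (\ref{riccati}). However, $\lambda_t=(T-t)u_t-\E_t\int_t^Tu_sds$ for $t<T$, so every constant control is an equilibrium.

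\section{Uniqueness of the Mean--Variance Equilibrium with a Random Risk Premium}\label{mv}

We turn to the wealth equation and objective
\begin{gather}
dX_s=r_sX_sds+u_s'(\theta_sds+dW_s),\label{wealth}\\
J(t,x_t;u)=\tfrac12{\rm Var}_t(X_T)-(\mu_1x_t+\mu_2)\E_t[X_T].\label{mvcost}
\end{gather}
Here $r$ is bounded and deterministic, $\theta$ is a bounded $\R^d$-valued process, $\mu_1\ge0$ and $\mu_2\in\R$. This is the model of Section \ref{formulation} with $n=1$, $A=r$, $B=\theta$, $D=I$, $G=h=1$, and $C,Q,R,b,\sigma$ all zero. In particular $\Psi_s=e^{\int_s^Tr_\tau d\tau}$.

Write $d\,\E_s[X_T]=Z_s'dW_s$. Then $p_s=\Psi_s\E_s[X_T]$ and $k=\Psi Z$, so (\ref{lambda}) becomes $\lambda=\Psi[Z-(\mu_1X+\mu_2)\theta]$. By Theorem \ref{main}, $u$ is an equilibrium if and only if
\begin{equation}\label{mvcond}
d\,\E_s[X_T]=(\mu_1X_s+\mu_2)\theta_s'dW_s.
\end{equation}

The strategy constructed in \cite{HJZ12} is
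\begin{equation}\label{feedback}
u^*=\alpha X^*+\beta,\qquad \alpha=\frac{\mu_1\Psi\theta-U}{M},\qquad\beta=\frac{\mu_2\Psi\theta-\gamma}{M},
\end{equation}
where\footnote{The system is written with four BSDEs in \cite[(5.3)]{HJZ17}. There $(\Gamma^{(1)},\gamma^{(1)})=(\mu_1\Psi,0)$, and subtracting the last two equations gives $\Gamma^{(2)}-\Gamma^{(3)}=-\mu_2\Psi$ and $\gamma^{(2)}=\gamma^{(3)}$. Our $(\Gamma,\gamma)$ is $(\Gamma^{(3)},\gamma^{(3)})$.}
\begin{equation}\label{mvriccati}
\left\{\begin{aligned}
dM&=-[2rM+(\theta M+U)'\alpha]ds+U'dW,&&M_T=1,\\
d\Gamma&=-[r\Gamma+(\theta M+U)'\beta]ds+\gamma'dW,&&\Gamma_T=0.
\end{aligned}\right.
\end{equation}
Like \cite{HJZ17}, we quote the following from \cite[Section 5]{HJZ12}: system (\ref{mvriccati}) has a solution with $M$ and $M^{-1}$ bounded, and (\ref{feedback}) generates a control $u^*\in\mathcal H^2$. We use this only to exhibit an equilibrium. It plays no part in the proof that there is at most one.

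\begin{theorem}\label{mvthm}
Let $r$ be bounded and deterministic, $\theta$ bounded, and $\mu_1\ge0$. Then problem (\ref{wealth})--(\ref{mvcost}) has exactly one equilibrium, namely the strategy (\ref{feedback}).
\end{theorem}

\pf By It\^o's formula, $\Psi^{-1}(MX^*+\Gamma)$ has differential $(\mu_1X^*+\mu_2)\theta'dW$. It is therefore a square-integrable martingale, and its terminal value is $X_T^*$. Thus $u^*$ satisfies (\ref{mvcond}) and is an equilibrium.

Now let $u^1,u^2$ be any two equilibria, with wealth processes $X^1,X^2$. Put
\[
x:=\Psi(X^1-X^2),\quad w:=\Psi(u^1-u^2),\quad m_s:=\E_s[x_T],\quad a:=\mu_1/\Psi\ge0.
\]
Then $x_0=0$, and (\ref{wealth}) and (\ref{mvcond}) give
\begin{equation}\label{xm}
dx=w'(\theta\,ds+dW),\qquad dm=ax\,\theta'dW,\qquad x_T=m_T.
\end{equation}
Theorem \ref{cone} below shows that $x^2\le xm$. Hence $x=\kappa m$, where $\kappa:=\id_{\{m\ne0\}}x/m$ takes values in $[0,1]$. Writing $\mathcal E$ for the stochastic exponential, we obtain $m=m_0\,\mathcal E(\int a\kappa\theta'dW)$.

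After exchanging $u^1$ and $u^2$ if necessary, the constant $m_0$ is nonnegative. Then $m\ge0$, and so $x\ge0$. By (\ref{xm}), the process $x\,\mathcal E(-\int\theta'dW)$ is a local martingale. It is nonnegative and starts from zero, so it vanishes. Hence $x=0$, and consequently $w=0$.
\eof

We still have to prove the inequality used above.

\begin{theorem}\label{cone}
Let $\theta$ and $a\ge0$ be bounded processes. If $x,m\in\mathcal S^2$ and $w\in\mathcal H^2$ satisfy (\ref{xm}), then almost surely $x_t^2\le x_tm_t$ for all $t\in[0,T]$.
\end{theorem}

\pf Put $y:=x-m$ and $z:=w-ax\theta\in\mathcal H^2$, so that
\[
dy=z'(\theta\,ds+dW)+a|\theta|^2x\,ds,\qquad y_T=0.
\]
We must show that $xy\le0$. Where $xy>0$, define
\[
\pi:=\frac{x}{x+y},\qquad\rho:=\frac{y}{x+y},\qquad H:=\frac{xy}{x+y}=\rho x,\qquad\zeta:=\rho^2w+\pi^2z.
\]
Then $\pi,\rho>0$ and $\pi+\rho=1$, and $H$ is half the harmonic mean of $x$ and $y$. As long as $xy>0$, It\^o's formula gives
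\[
dH=\zeta'(\theta\,ds+dW)+\Big[\pi^2a|\theta|^2x-\frac{|\rho w-\pi z|^2}{x+y}\Big]ds.
\]
Therefore $d(H^2)=f\,ds+2H\zeta'dW$, with
\begin{equation}\label{drift}
f=|\zeta|^2+2H\theta'\zeta+2\pi^2\rho\,a|\theta|^2x^2-2\pi\rho|\rho w-\pi z|^2.
\end{equation}

To bound the last term, let $S:=\pi^2+\rho^2=2\pi\rho+(\rho-\pi)^2$. Comparing the coefficients of $w$ and $z$, we find
\[
S(\rho w-\pi z)=(\rho-\pi)\zeta+\pi\rho(w-z)=(\rho-\pi)\zeta+\pi aH\theta.
\]
Since $2\pi\rho(\rho-\pi)^2\le S^2/4$ and $2\pi\rho\cdot\pi^2\le S^2$, it follows that
\[
2\pi\rho|\rho w-\pi z|^2\le\tfrac12|\zeta|^2+2a^2|\theta|^2H^2.
\]
The third term of (\ref{drift}) is nonnegative because $a\ge0$. Hence, for some constant $c\ge0$,
\begin{equation}\label{sub}
f\ge\tfrac12|\zeta+2H\theta|^2-2(1+a^2)|\theta|^2H^2\ge-cH^2.
\end{equation}

Fix $t$ and $\delta>0$, and let
\[
F_\delta:=\{x_ty_t>\delta\}\in\cF_t,\qquad\tau:=\inf\{s\ge t:x_sy_s\le\delta\}.
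\]
We have $\tau\le T$ because $y_T=0$. On $F_\delta$ the calculation above is valid throughout $[t,\tau]$, and $H_\tau^2=\pi_\tau\rho_\tau x_\tau y_\tau\le\delta$. Also $|H\zeta|\le|x|(|w|+|z|)$, so (F3) applies. Integrating $d(e^{cs}H_s^2)$ over $[t,\tau]$ and using (\ref{sub}), we get
\[
\E[\id_{F_\delta}H_t^2]\le e^{cT}\,\E[\id_{F_\delta}H_\tau^2]\le e^{cT}\delta.
\]
As $\delta\downarrow0$, the events $F_\delta$ increase to $\{x_ty_t>0\}$, on which $H_t^2>0$. By monotone convergence this event is null. Since $t$ was arbitrary and $x,y$ are continuous, the proof is complete.
\eof

\section{Concluding Remarks}\label{concl}

The proofs are short because two objects never have to be computed. The first is the second variation of the cost. Its size and asymptotic sign are enough for the characterization, so no second adjoint equation appears. The second is the ratio between $x$ and $m$ in (\ref{xm}), which is what the stochastic Riccati equation describes. For uniqueness it is enough to know that this ratio lies in $[0,1]$. The possibly unbounded process $U$, which is the reason for the BMO and $L^q$ estimates in \cite{HJZ17}, then never enters.

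We have kept the assumption that $A$, or $r$, is deterministic. It is used in (\ref{offdiag}) and in the formula for $\E_t[Y_T]$. For a random interest rate with constant risk aversion, see \cite{WangMV}.

\end{document}
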